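# Finitely Many Steps: Optimal Refutation Witnesses for Loop-Free Semialgebraic Mechanisms with One Output and Gaussian or Laplace Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chatterjee, Goharshady and Žikelić refute $\epsilon$-differential privacy ($\epsilon$-DP) by exhibiting a non-negative function over outputs whose expectations on two similar inputs are too far apart. We ask what the best such function with values in $[0,1]$ looks like, and how small its margin can be. We answer both questions for loop-free programs with semialgebraic arithmetic, one real output, and noise that is a semialgebraic function of Gaussians. This covers normal, Laplace, uniform and finitely supported noise.

For each fixed pair of inputs, the privacy loss has finitely many monotone pieces. Hence the optimum is attained by the indicator of finitely many intervals, whose number is bounded independently of $\epsilon$. If the pair violates $\epsilon$-DP for every $\epsilon$, the optimal margin is at least $\exp(-\exp(Ce^\epsilon))$, and a short program shows that all three exponentials are needed. Both results follow from our main theorem: the Gaussian measures of one-parameter semialgebraic families, in any dimension, generate a Hardy field. In particular, no polynomial expression in these measures and their derivatives oscillates. Our constants are not effective.

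## 1 Introduction

*Witnesses for refutation.* A mechanism is $\epsilon$-DP if its output laws $\mu_1,\mu_2$ on any two similar inputs satisfy $\mu_1\le e^\epsilon\mu_2$. The method SuperDP [1] disproves this with a function $f\ge0$ such that
$$\mathbb E_{\mu_1}[f]-e^\epsilon\,\mathbb E_{\mu_2}[f]>0,\tag{1}$$
together with a submartingale and a supermartingale that bound the two expectations. Its completeness proof takes $f$ to be the indicator of an arbitrary Borel set, whereas its algorithm searches over polynomials.

*Optimal witnesses.* Normalize $f$ to take values in $[0,1]$, and maximize the left-hand side of (1). Does the optimal $f$ have a finite description? For a real output, this asks whether the signed measure $\mu_1-e^\epsilon\mu_2$ changes sign finitely often. We also ask how small the optimum can be when it is positive for every $\epsilon$. The benchmark `lowprob` of [1] hides its leak in an event of probability $10^{-6}$, and we want to know how well a loop-free program can hide one.

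*Limitations of previous approaches.* Finiteness is known in two situations.

1. *Closed forms.* It holds when the relevant probabilities have suitable explicit formulas, as for the Gaussian mechanism [5] or linear programs with Laplace noise [3].
2. *Uniform noise.* Here the probabilities are volumes of semialgebraic sets, which do not oscillate [8, 9, 18].

Neither argument covers nonlinear arithmetic applied to several Laplace or Gaussian samples. Asymptotic expansions do not suffice either, since the expansions of the two terms in (1) can cancel to all orders.

*Our contributions.* We call a program *tame* if it is loop-free, has semialgebraic guards and updates, and samples semialgebraic functions of Gaussians. We prove the following.

1. *Non-oscillation (Theorem 1).* Gaussian measures of one-parameter semialgebraic families generate a Hardy field, even together with semialgebraic functions and their exponentials. To our knowledge, this was not known in arbitrary dimension.
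2. *Shape of optimal witnesses (Theorem 2).* For a tame program with one real output and a fixed input pair, an optimal $f$ is the indicator of boundedly many intervals, uniformly in $\epsilon$.
3. *Size of the optimal margin (Theorem 3).* In the same setting, the margin either vanishes for some $\epsilon$ or decays at most triply exponentially. This rate occurs.
4. *Refutable budgets (Theorem 4).* For a tame program parametrized by $\epsilon$, with finitely many inputs and outputs, the budgets at which privacy fails form a finite union of intervals.

## 2 Overview

**Example 1 (Running example: a well-hidden leak).** Consider the following polynomial program, whose two inputs are similar to each other.

```
Input: x ∈ {0,1}
y := uniform(0,1);  v := uniform(0,1);  r := exponential(1)
if x = 1 then { if prob(0.5) then y := y·v }
if r·y > 1 then out := y else out := 0
Output: out
```

On $(0,1)$ the output density is $e^{-1/y}$ for $x=0$, and $\frac12(1+\log\frac1y)\,e^{-1/y}$ for $x=1$. Both laws have an atom of mass at least $1-1/e$ at $0$. The density ratio is unbounded, so the program is not $\epsilon$-DP for any $\epsilon$.

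For $\epsilon\ge1$, only the ordered pair $(1,0)$ violates privacy. Its optimal event is $(0,1/T)$ with $T=\exp(2e^\epsilon-1)$, and this event has probability at most $e^{-T}$. The optimal margin is therefore below $10^{-36}$ at $\epsilon=1$, and below $10^{-400000}$ at $\epsilon=2$.

**Example 2 (Outside the class).** A geometric variable $N$ can be sampled by an unbounded loop. For the output $2N+x$ with $x\in\{0,1\}$, an optimal $f$ must separate the odd positive integers from the even ones, so it is not a finite step function.

Alternatively, release an exponential variable $y$ with probability $(2+(-1)^x\sin y)/4$, and output $0$ otherwise. The two densities are analytic and satisfy linear differential equations, yet they cross infinitely often. A proof of finiteness must therefore use more than these two properties.

*Our approach: complex exponentials of one sign.* The probability that a tame program outputs a value at most $t$ is the Gaussian measure of a semialgebraic set $S_t$. Up to a constant, it equals $\int e^{-s}V(s,t)\,ds$, where $V(s,t)$ is the volume of the part of $S_t$ in a ball of radius $\sqrt{2s}$. The proof has three stages.

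1. We push the path of integration into the upper half-plane. This gives an exact finite sum $\sum_q e^{-q(t)}\Lambda_q(t)$ in which every exponent satisfies $\operatorname{Im}q(t)\ge0$.
2. We show that the coefficients lie in an algebra whose elements are determined by their asymptotic expansions. Thus cancellation to all orders is exact cancellation.
3. For a real-valued sum, the dominant exponents must be closed under conjugation. Since all of them lie in the closed upper half-plane, they are real, and the sum does not oscillate.

*Novelty and limitations.* Contour decompositions and quasi-analytic classes are classical tools, credited in Section 6. Our contribution is to use them to exclude oscillation for arbitrary semialgebraic families. There are two limitations.

1. *One parameter at a time.* We do not prove o-minimality, or uniformity in the input pair. For vector outputs, Theorems 2 and 3 apply to each real semialgebraic statistic of the output separately.
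2. *No algorithm.* We do not compute the breakpoints or bound their number.

## 3 Preliminaries

We write $\gamma_n$ for the standard Gaussian measure on $\mathbb R^n$. Semialgebraic sets may have arbitrary real coefficients. A *semialgebraic family* $(S_t)$ consists of the fibres of a semialgebraic set $S\subseteq\mathbb R\times\mathbb R^n$. Intervals may be unbounded or consist of one point. Positive constants $c,C$ may change from line to line.

### 3.1 Probabilistic Programs

We use the probabilistic control-flow graphs of [1].

**Definition 1 (Tame program).** A program is *tame* if

- its graph is acyclic, apart from the terminal self-loop;
- its guards and updates are semialgebraic; and
- each sampled distribution is the law of $\varphi(G)$, where $\varphi$ is semialgebraic and $G$ is a standard Gaussian vector.

The variable $(G_1^2+G_2^2)/2$ is exponential. For independent exponentials $E,E'$, the variable $E-E'$ is Laplace and $E/(E+E')$ is uniform. Thresholding a uniform variable gives finitely supported distributions and probabilistic branching. Statically bounded loops can be unrolled.

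Compositions and case distinctions preserve semialgebraicity. Hence, from any location and valuation $\mathbf x$, the output of a tame program has the law of $h(\mathbf x,G)$, where $h$ is a semialgebraic map depending only on the location.

### 3.2 Refutation Witnesses

A *witness* [1] consists of similar inputs $\mathbf x^1,\mathbf x^2$, a Borel function $f\ge0$ over outputs, and state functions $L_f,U_f$ that vanish at the terminal location. The function $L_f+f$ must not decrease in expectation in one step, and $U_f+f$ must not increase. An optional stopping condition is also imposed, which holds whenever these two functions are bounded. Finally, the *margin*
$$(L_f+f)(\ell_{in},\mathbf x^1)-e^\epsilon\,(U_f+f)(\ell_{in},\mathbf x^2)$$
must be positive. The margin never exceeds the left-hand side of (1) [1, 2].

For a fixed ordered pair of inputs, put
$$\operatorname{gap}(\epsilon)=\sup_{0\le f\le1}\big(\mathbb E_{\mu_1}[f]-e^\epsilon\,\mathbb E_{\mu_2}[f]\big).$$
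This is the privacy profile of the pair [4]. The supremum is attained by the indicator of the positive set in a Hahn decomposition of $\mu_1-e^\epsilon\mu_2$.

## 4 Non-Oscillation of Gaussian Probabilities

This section concerns germs as $t\to+\infty$. We write $t=e^\zeta$ and $\zeta=\xi+i\eta$, and regard a germ as a function of either $t$ or $\zeta$.

An *exponent* is a complex polynomial in $t^{1/N}$, for some $N$, with zero constant term. We write $\mathcal O$ for the algebra of finite sums $\sum_j\zeta^jg_j(e^{-\zeta/N})$ with each $g_j$ meromorphic at $0$. By Puiseux's theorem, semialgebraic germs lie in $\mathcal O$.

### 4.1 Background: Volumes of Semialgebraic Sets

We use two known results.

**Fact 1 (Subanalytic integration [8], [9, Theorem 1.3]).** *If $g(t,y)$ is globally subanalytic and integrable in $y\in\mathbb R^m$ for each $t$, then the germ of $\int g(t,y)\,dy$ lies in $\mathcal O$.*

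The cited theorem expresses the integral as a polynomial in globally subanalytic functions of $t$ and their logarithms. In one variable, globally subanalytic germs are convergent Puiseux series, which gives the stated form. Semialgebraic functions are globally subanalytic, and so is $\exp$ restricted to a bounded interval.

**Fact 2 (Volumes are of Nilsson class [12–15]).** *Let $B\subseteq\mathbb R^2\times\mathbb R^n$ be semialgebraic with bounded fibres, and put $V(p)=\operatorname{vol}(B_p)$. There are a non-zero real polynomial $\Delta$ and a finite-rank local system $\mathcal V$ of holomorphic functions on $\Omega=\mathbb C^2\setminus\{\Delta=0\}$ such that:*

- *(a) the germ of $V$ at every point of $\Omega\cap\mathbb R^2$ belongs to $\mathcal V$;*
- *(b) on a simply connected semialgebraic subset of $\Omega$, each section of $\mathcal V$ is bounded by $C(1+|p|+|\Delta(p)|^{-1})^C$ for some $C$;*
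- *(c) for every rational map sending a small punctured disc into $\Omega$, the monodromy of $\mathcal V$ around the puncture is quasi-unipotent.*

Here a local system consists of finite-dimensional spaces of germs that are carried to one another by analytic continuation along every path in $\Omega$.

Fact 2 is the regularity theorem together with the monodromy theorem, applied as follows. Let $Y$ be the complex hypersurface cut out by the product of the non-zero polynomials defining $B$. Over a Zariski open set of parameters, the groups $H_n(\mathbb C^n,Y_p)$ form a local system [16]. After shrinking this set, the real chains $\overline{B_p}$ give locally constant classes [17]. The system $\mathcal V$ consists of the periods of $dx_1\wedge\dots\wedge dx_n$. Regularity of the Gauss–Manin connection gives (b), and the monodromy theorem gives (c). Both properties pass from smooth families to pairs by resolution of singularities and the long exact sequences of cohomology.

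### 4.2 The Non-Oscillation Theorem

A function $g$, holomorphic on a sector $\{0<|w|<r,\ |\arg w|<\tau\}$, is *Gevrey* if there are coefficients $g_m$ and a constant $C$ such that
$$\Big|g(w)-\sum_{m<M}g_mw^m\Big|\le C^{M+1}(M!)^C|w|^M\qquad\text{for all }M\ge0.$$
Up to shrinking the sector, Gevrey functions are closed under sums, products, derivatives and substitutions $w\mapsto w^k$. If all $g_m$ vanish, then $|g(w)|\le C\exp(-c|w|^{-1/C})$ [19, Chapter 4].

For $\theta\in(0,\pi/2)$, put $J_\theta=(-\frac\pi2-\theta,\ \frac\pi2-\theta)$.

**Definition 2 (The class $\mathcal Q_\theta$).** A germ $\Lambda$ belongs to $\mathcal Q_\theta$ if it satisfies two conditions.

- **(Q1)** $\Lambda(\zeta)=w^{-a}\sum_{j\le d}\zeta^jg_j(w)$, where $w=e^{-\zeta/N}$, the numbers $a,d\ge0$ and $N\ge1$ are integers, and each $g_j$ is Gevrey.
- **(Q2)** For every $\kappa>0$ there are $0<k<\kappa<k'$, $b>1$ and $C,\tau>0$ with the following property. For all large $\rho$, some holomorphic function $\Lambda_\rho$ on $\{\xi>\rho,\ k\eta\in J_\theta\}$ satisfies $|\Lambda_\rho|\le e^{C\xi}$ there, and
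$$|\Lambda-\Lambda_\rho|\le\exp(-e^{k'\xi})\qquad\text{for }\rho<\xi<b\rho,\ |\eta|<\tau.$$

Intuitively, a non-zero bounded holomorphic function on a half-strip of width greater than $\pi/\kappa$ cannot decay like $\exp(-e^{\kappa\xi})$. Condition (Q2) makes this principle available at every rate $\kappa$.

**Lemma 1 (Quasi-analyticity, Proof in Appendix A).** *The class $\mathcal Q_\theta$ is an algebra that contains $\mathcal O$ and is closed under $d/d\zeta$. Every non-zero $\Lambda\in\mathcal Q_\theta$ satisfies $\Lambda\sim\alpha\,t^r(\log t)^j$ for some $\alpha\in\mathbb C\setminus\{0\}$, $r\in\mathbb Q$ and integer $j\ge0$.*

Let $\mathcal E_\theta$ be the set of finite sums $\sum_qe^{-q}\Lambda_q$, where $\Lambda_q\in\mathcal Q_\theta$ and each $q$ is an exponent with $\operatorname{Im}q(t)\ge0$ for large real $t$. By Lemma 1, it is an algebra closed under $d/dt=e^{-\zeta}\,d/d\zeta$.

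**Lemma 2 (Decomposition, Proof in Appendix B).** *For every semialgebraic family $(S_t)$, the germ of $\gamma_n(S_t)$ belongs to $\mathcal E_\theta$ for all but finitely many $\theta$.*

In particular, $\gamma_n(S_t)$ is real-analytic for large $t$. Let $\mathcal R$ be the smallest ring of real germs that is closed under differentiation and contains all semialgebraic germs, their exponentials, and all germs $\gamma_n(S_t)$ for all $n$.

**Theorem 1 (Non-oscillation).** *Every non-zero $F\in\mathcal R$ satisfies*
$$F(t)\sim\alpha\,e^{-q(t)}\,t^r(\log t)^j$$
*for some real $\alpha\ne0$, real exponent $q$, rational $r$ and integer $j\ge0$. Hence the fraction field of $\mathcal R$ is a Hardy field, that is, a field of real germs closed under differentiation.*

*Proof.* A semialgebraic germ is a real exponent plus a bounded convergent Puiseux series, so both it and its exponential lie in $\mathcal E_\theta$. The germ $F$ involves finitely many families $(S_t)$. By Lemma 2, we may therefore choose $\theta$ with $F\in\mathcal E_\theta$.

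Write $F=\sum_qe^{-q}\Lambda_q$ with distinct exponents and non-zero coefficients. Lemma 1 gives $\Lambda_q\sim\alpha_qt^{r_q}(\log t)^{j_q}$. Any two of the functions $e^{-\operatorname{Re}q}\,t^{r_q}(\log t)^{j_q}$ are either equal, or one is negligible compared with the other. Let $M(t)$ be the largest of them, and let $D$ be the set of exponents attaining it. With $\phi_q=\operatorname{Im}q$,
$$F/M=\sum_{q\in D}\alpha_qe^{-i\phi_q}+o(1).$$
The exponents in $D$ have the same real part, so the $\phi_q$ are distinct. They are also eventually non-negative.

Suppose that $\phi_p\ne0$ for some $p\in D$. Since $F/M$ is real, subtracting the conjugate equation and multiplying by $e^{i\phi_p}$ gives
$$\alpha_p+\sum_{q\in D\setminus\{p\}}\alpha_qe^{i(\phi_p-\phi_q)}-\sum_{q\in D}\overline{\alpha_q}\,e^{i(\phi_p+\phi_q)}=o(1).\tag{2}$$
Every phase $\psi$ in (2) is a non-zero real exponent. For the second sum, this holds because eventually $\phi_p>0$ and $\phi_q\ge0$.

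Thus $\psi'$ is eventually monotone, with $|\psi'|\ge ct^{\nu-1}$ for some $\nu>0$. Integration by parts gives $\int_T^{2T}e^{i\psi}dt=O(T^{1-\nu})$. Averaging (2) over $[T,2T]$ now yields $\alpha_p=0$, a contradiction.

Therefore $D$ consists of one real exponent $q$, and $F/M\to\alpha_q$. The limit is real because $F/M$ is real. ∎

**Corollary 1 (Finitely many sign changes).** *Let $F$ be obtained by sums, products and derivatives from semialgebraic functions on $\mathbb R$, their exponentials, and functions $y\mapsto\gamma_n(S_y)$. There is a finite set $Z$ such that $F$ is real-analytic and has constant sign (positive, negative or zero) on each component of $\mathbb R\setminus Z$.*

*Proof.* The substitutions $y=y_0\pm1/t$ and $y=\pm t$ preserve semialgebraicity. They turn $d/dy$ into $\mp t^2\,d/dt$ and $\pm d/dt$, respectively. By Lemma 2 and Theorem 1, $F$ is therefore analytic and of constant sign on a punctured one-sided neighbourhood of each point of $[-\infty,\infty]$. By compactness, finitely many of the resulting neighbourhoods cover $[-\infty,\infty]$. Let $Z$ consist of their finite centres. ∎

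## 5 Optimal Witnesses for Differential Privacy Refutation

**Theorem 2 (Shape of optimal witnesses).** *Consider a tame program with one real output, and fix two similar inputs with output laws $\mu_1,\mu_2$. There is a finite set $Z\subset\mathbb R$ for which the following claims hold.*

1. *(Privacy loss) On each component of $\mathbb R\setminus Z$, the laws have real-analytic densities $p_1,p_2$. Each density is identically zero or everywhere positive there. If both are positive, then $p_1/p_2$ is constant or has nowhere vanishing derivative.*
2. *(Optimal function) For every $\epsilon\ge0$, the value $\operatorname{gap}(\epsilon)$ is attained by $f=\mathbf 1_A$, where $A$ is a union of at most $2|Z|+1$ intervals. The function $\operatorname{gap}$ is real-analytic outside a finite set.*
3. *(Optimal martingales) If $\operatorname{gap}(\epsilon)>0$, this $f$ extends to a witness with margin $\operatorname{gap}(\epsilon)$ and $L_f=U_f$. At each location, the restriction of $U_f+f$ to any semialgebraic curve of valuations has finitely many analytic monotone pieces.*

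*Proof.* (1) The distribution function of $\mu_i$ is $y\mapsto\gamma_n\{g:h(\mathbf x^i,g)\le y\}$. Apply Corollary 1 to the two distribution functions, to their derivatives $p_1,p_2$, and to $p_1'p_2-p_1p_2'$. Let $Z$ be the union of the resulting finite sets.

(2) Let $A$ contain the points $y\in Z$ with $\mu_1\{y\}>e^\epsilon\mu_2\{y\}$, and the points outside $Z$ with $p_1>e^\epsilon p_2$. This is a positive set of a Hahn decomposition. By (1), it meets each of the $|Z|+1$ components in an interval or in the empty set.

Exclude the finitely many $\epsilon$ for which $e^\epsilon$ is a ratio of atoms, or a limit of $p_1/p_2$ at an end of a component. Near any other $\epsilon$, the endpoints of $A$ are constant or analytic in $\epsilon$, by the inverse function theorem. Hence $\mu_1(A)-e^\epsilon\mu_2(A)$ is analytic there.

(3) We use the construction from the completeness proof of [1]. Let $W(\ell,\mathbf x)$ be the probability of an output in $A$ from the state $(\ell,\mathbf x)$, and set $L_f=U_f=W-f$. The function $W$ is bounded, equals $f$ at the terminal location, and equals its one-step expectation. This gives a witness with margin $\operatorname{gap}(\epsilon)$.

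By (2), the set $A$ is semialgebraic. Along a semialgebraic curve, $W$ is therefore the Gaussian measure of a semialgebraic family. Apply Corollary 1 to this function and its derivative. ∎

**Theorem 3 (Size of the optimal margin).** *In the setting of Theorem 2, suppose that $\operatorname{gap}(\epsilon)>0$ for every $\epsilon\ge0$. Then there is a constant $C$, depending on the program and the two inputs, such that*
$$\operatorname{gap}(\epsilon)\ge\exp(-\exp(Ce^\epsilon))\qquad\text{for all }\epsilon\ge0.$$
*This is sharp up to $C$: in Example 1, $0<\operatorname{gap}(\epsilon)\le\exp(-\exp(2e^\epsilon-1))$ for all $\epsilon\ge1$.*

*Proof.* If $\mu_1$ is not absolutely continuous with respect to $\mu_2$, then $\operatorname{gap}$ is bounded below by a positive constant. Otherwise, the finitely many atoms have finite ratios, so $p_1/p_2$ is unbounded on some component. By monotonicity, it tends to infinity at an end of that component.

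Parametrize this end by $y=y_0\pm1/t$ or $y=\pm t$, and let $\tilde p_1,\tilde p_2\in\mathcal R$ be the densities in the variable $t$. By Theorem 1,
$$\tilde p_1/\tilde p_2\sim\alpha\,e^{-q(t)}\,t^r(\log t)^j\qquad\text{with }j\in\mathbb Z.$$
An expression of this form that tends to infinity grows at least like $\log t$. Using Theorem 1 once more for $\tilde p_1$, we find $t_0$ such that
$$\tilde p_1/\tilde p_2\ge c\log t\quad\text{and}\quad\tilde p_1\ge\exp(-t^C)\qquad\text{for }t\ge t_0.$$

Put $T=\max\{t_0,\exp(2e^\epsilon/c)\}$. On $[T,T+1]$ we have $\tilde p_1-e^\epsilon\tilde p_2\ge\tilde p_1/2$. Hence $\operatorname{gap}(\epsilon)\ge\frac12\exp(-(T+1)^C)$, which gives the bound after enlarging $C$. Sharpness was shown in Example 1. ∎

Mechanisms usually take the budget as a parameter, for instance by adding noise of scale $1/\epsilon$. Corollary 1 also applies in that variable.

**Theorem 4 (Refutable budgets).** *Consider a tame program with a read-only variable $\epsilon>0$, whose other inputs and whose outputs range over fixed finite sets, and fix a similarity relation on those inputs. The set of $\epsilon$ for which the program is not $\epsilon$-DP is a finite union of intervals. In particular, it is either $\epsilon$-DP for all sufficiently small $\epsilon$, or not $\epsilon$-DP for all sufficiently small $\epsilon$.*

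*Proof.* For each input and output, the probability of that output is $\gamma_n(S_\epsilon)$ for a semialgebraic family. Privacy fails exactly when one of finitely many functions $\gamma_n(S^1_\epsilon)-e^\epsilon\gamma_n(S^2_\epsilon)$ is positive. Apply Corollary 1. ∎

## 6 Related Work

*Static analysis methods.* The witnesses studied here were introduced in [1], using the expectation martingales of [2]. Barthe et al. [3] decide privacy for a class of programs with finite inputs and outputs, linear real arithmetic and Laplace noise. Their closed forms imply the conclusion of Theorem 4 for that class. Our theorem allows nonlinear arithmetic and Gaussian noise, but gives no decision procedure.

*Dynamic analysis methods.* StatDP [6] searches over simple events, including intervals, and DP-Sniper [7] approximates likelihood-ratio tests. For tame programs with one output, Theorem 2 shows that the exact tests have finite descriptions. Theorem 3 shows how rare the events they detect can be.

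*Tame integration.* The closest general results concern Lebesgue integrals of subanalytic functions [8, 9], which excludes Gaussian weights on unbounded sets. Kaiser and Ruppert [10] obtain asymptotic expansions for certain Gaussian integrals over subanalytic sets. Commelin, Habegger and Huber [11] express individual exponential periods through volumes of sets definable in an o-minimal structure. Theorem 1 concerns dependence on a parameter, and it allows arbitrary cancellation between the integrals.

*Asymptotic analysis.* Decomposing an exponential integral into contributions from singularities is the classical method of thimbles [20]. Lemma 1 is a variant of the relative Watson lemma of Malgrange and Ramis [21], and we prove the form we need. Deriving non-oscillation from quasi-analyticity is the strategy used by Ilyashenko for limit cycles [23], and by van den Dries and Speissegger for multisummable series [22]. Our coefficients $\Lambda_q$ are generally complex and need not be summable in the real direction. The restriction $\operatorname{Im}q\ge0$ is what allows us to handle them.

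## 7 Conclusion

For a tame program with one real output and a fixed pair of inputs, optimal refutation needs only a step function, with a bound on the number of steps that holds for every budget. If the pair violates every budget, the optimal margin decays at most triply exponentially. Both statements follow from the non-oscillation of Gaussian measures of semialgebraic families.

We leave two questions open. Can the number of steps be bounded effectively in terms of the program? Are these Gaussian measures, as functions of several parameters, definable in an o-minimal structure? A positive answer to the second question would make the bound on the number of steps uniform over inputs.

## A Proof of Lemma 1

We first record a form of the two-constants theorem.

**Lemma 3.** *Let $J\ni0$ be an open interval of length $\pi/k$. There is $c>0$ with the following property. If $h$ is holomorphic on $\{\xi>0,\ \eta\in J\}$, $|h|\le1$ there, and $|h|\le e^{-M}$ on $[\ell,\ell+1]$ with $\ell\ge2$ and $M\ge0$, then*
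$$|h(1)|\le\exp(-cMe^{-k\ell}).$$

*Proof.* Let $G$ be the Green function of the half-strip, and put $P(\zeta)=\int_\ell^{\ell+1}G(\zeta,x)\,dx$. This function is continuous, is harmonic off the segment, and tends to $0$ at the boundary and at infinity. Comparison with the Green function of the full strip gives $P\le C$, with $C$ independent of $\ell$. By the maximum principle, $\log|h|\le-MP/C$.

Let $m$ be the midpoint of $J$. The map $\omega(\zeta)=\sinh(k(\zeta-im))$ sends the half-strip conformally onto the right half-plane. For real $x$, we have $\operatorname{Re}\omega(x)=\sinh(kx)\cos(km)$, and $\cos(km)>0$. Hence, for $x\ge2$,
$$G(1,x)=\frac12\log\Big(1+\frac{4\operatorname{Re}\omega(1)\operatorname{Re}\omega(x)}{|\omega(x)-\omega(1)|^2}\Big)\ge ce^{-kx}.$$
So $P(1)\ge ce^{-k\ell}$, as required. ∎

We now prove the two claims of Lemma 1 separately.

*Closure properties.* Elements of $\mathcal O$ satisfy (Q1), and they satisfy (Q2) with $\Lambda_\rho=\Lambda$. Condition (Q1) is preserved by sums, products and derivatives, by the properties of Gevrey functions. It also implies that $\Lambda$ is holomorphic and $O(e^{C\xi})$ on a thin half-strip around the real axis.

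For (Q2), approximate a sum or product by the sum or product of the approximants. Take the larger $k$, the smaller $b$ and $\tau$, and a $k'>\kappa$ below both original values. Approximate $\Lambda'$ by $(\Lambda_{\rho-1})'$. Cauchy's estimates give the required bounds after slightly increasing $k$ and decreasing $k'$, $b$ and $\tau$.

*Leading term.* Let $g_{j,m}$ be the asymptotic coefficients of $g_j$ in (Q1). If some coefficient is non-zero, take the least such $m$, and then the greatest $j$ for that $m$. This gives
$$\Lambda\sim g_{j,m}\,t^{(a-m)/N}(\log t)^j.$$

Suppose instead that all coefficients vanish. We show that $\Lambda=0$. By the Gevrey estimate,
$$\kappa=\sup\{\kappa_1:\ |\Lambda(\xi)|\le\exp(-e^{\kappa_1\xi})\text{ for all large real }\xi\}$$
is positive.

Assume that $\kappa<\infty$, and apply (Q2) to this $\kappa$. Fix $1<b_1<b$. Since $k<\kappa$, we can choose $0<\kappa_1<\kappa$ such that
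$$\kappa_2:=b_1\kappa_1-(b_1-1)k>\kappa.$$
For large $\rho$, we have $|\Lambda_\rho|\le2\exp(-e^{\kappa_1b_1\rho})$ on $[b_1\rho,\,b_1\rho+1]$. Apply Lemma 3 with
$$h(\zeta)=e^{-C(\zeta+\rho)}\Lambda_\rho(\zeta+\rho),\qquad J=J_\theta/k,\qquad\ell=(b_1-1)\rho,\qquad M=e^{\kappa_1b_1\rho}.$$
Adding the approximation error, we obtain
$$|\Lambda(\rho+1)|\le e^{C(\rho+1)}\exp(-ce^{\kappa_2\rho})+\exp(-e^{k'\rho})$$
for all large $\rho$. Both $\kappa_2$ and $k'$ exceed $\kappa$, which contradicts the definition of $\kappa$.

Hence $\kappa=\infty$. Fix a large $\rho$, and apply Lemma 3 to $e^{-C(\zeta+\rho)}\Lambda(\zeta+\rho)$ on a thin half-strip, of width $\pi/k_0$, say. For every large $\ell$ we may take $M=e^{(k_0+1)\ell}$. Letting $\ell\to\infty$ gives $\Lambda(\rho+1)=0$. Thus $\Lambda$ is the zero germ. ∎

## B Proof of Lemma 2

*Step 1: Reduction to one integral.* Put $V(s,t)=\operatorname{vol}\{x\in S_t:|x|^2\le2s\}$. By Fubini's theorem,
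$$\gamma_n(S_t)=(2\pi)^{-n/2}\int_{\mathbb R}e^{-s}V(s,t)\,ds.\tag{3}$$
Take $\Delta,\Omega,\mathcal V$ from Fact 2. We may assume that $s$ divides $\Delta$.

By Puiseux's theorem, there is $N$ such that the roots of $\Delta(\cdot,e^\zeta)$ are meromorphic functions of $w=e^{-\zeta/N}$ near $w=0$. Let $\mathcal P$ be the set of their polar parts. It is a finite set of exponents containing $0$.

Choose $R\ge2$ such that, for large $\xi$, every root lies within $R-1$ of its polar part. Call $(s,\zeta)$ *safe* if $\xi$ is large and $|s-q(\zeta)|\ge R$ for all $q\in\mathcal P$. At safe points, $s$ has distance at least $1$ from every root, and so $|\Delta(s,e^\zeta)|\ge c$.

For distinct $q,q'\in\mathcal P$, we have
$$q'-q=\alpha e^{\nu\zeta}(1+o(1)),\qquad\alpha\ne0,\quad\nu\ge1/N,\tag{4}$$
uniformly in $\eta$. Exclude the finitely many $\theta$ that are congruent modulo $\pi$ to one of the numbers $\arg\alpha$. Fix any other $\theta\in(0,\pi/2)$. Choose $\beta>0$ such that every $\arg\alpha-\theta$ has distance at least $2\beta$ from $2\pi\mathbb Z$.

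*Step 2: Uniform growth.* For a fixed $q\in\mathcal P$, we use the coordinates
$$s=q(\zeta)+z,\qquad z=R\,e^{i\theta+u},\qquad t=e^\zeta.$$
Fix a germ $v\in\mathcal V$ at a safe base point, and fix a bound on $|\operatorname{Im}u|$ and $|\eta|$. Continue $v$ along any path of safe points that respects this bound and consists of at most three straight segments in $(u,\zeta)$. We claim that at its endpoint
$$|v|\le(|z|e^\xi)^C,\tag{5}$$
with $C$ independent of the path.

Using a semialgebraic triangulation, cover $\Omega$ by finitely many simply connected open semialgebraic sets. Fix a basis of $\mathcal V$ on each. The pairwise intersections have finitely many components, so only finitely many transition matrices occur.

Our paths are defined using $\exp$, and using $\sin$ and $\cos$ on bounded intervals. They therefore form a definable family in the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$ [18]. Hence the preimage of each set of the cover under a path has a uniformly bounded number of components. Continuation along a path thus applies a bounded number of transition matrices. Now (5) follows from Fact 2(b) and $|\Delta|\ge c$.

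*Step 3: Moving the contour upwards.* Let $t$ be large and real. For $q\in\mathcal P$, define the keyhole
$$\mathcal K_q=q(t)+\big(\{|z|\le R\}\cup e^{i\theta}[R,\infty)\big).$$
By (4) and the choice of $\theta$, the distances between the parallel lines $q(t)+e^{i\theta}\mathbb R$ tend to infinity. So the keyholes are disjoint, and their order is eventually constant. If $q$ is not real, then $\operatorname{Im}q(t)\to\pm\infty$.

List the real members of $\mathcal P$ as $q_1<\dots<q_m$. Split (3) into the integrals over the segments $[q_i-R,\,q_i+R]$ and over the remaining intervals. The leftmost interval contributes nothing, since $q_1\le0$ and $V=0$ for $s<0$.

Remove from the open upper half-plane all keyholes with $\operatorname{Im}q\ge0$. Each resulting component is simply connected and consists of safe points. Each remaining interval $I$ is the real part of the boundary of one component. By Fact 2(a), $V|_I$ continues to that component and up to each side of its boundary.

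This component lies in a translate of the sector $0\le\arg s\le\theta$. There $e^{-s}$ decays exponentially, while $V$ grows at most polynomially by Fact 2(b). Cauchy's theorem therefore replaces the integral over $I$ by integrals along the boundaries of keyholes. The branches on these boundaries vary continuously with $t$, because a continuation path for one value of $t$ also works for nearby values.

We obtain
$$\gamma_n(S_t)=\sum_{q\in\mathcal P,\ \operatorname{Im}q\ge0}e^{-q(t)}\Lambda_q,$$
where each $\Lambda_q$ is a fixed linear combination of terms of three kinds:

- *segment terms* $\int_{-R}^Re^{-z}V(q+z,t)\,dz$, for real $q$;
- *arc terms* $\int e^{-z}v(q+z,t)\,dz$ over a fixed arc of $|z|=R$, with $v$ a section of $\mathcal V$;
- *ray terms* $\int e^{-z}v(q+z,t)\,dz$ over $e^{i\theta}[R,\infty)$, with $v$ a section of $\mathcal V$.

A segment term is an integral, over $(z,x)$, of a globally subanalytic function. It lies in $\mathcal O$ by Fact 1. It remains to show that arc terms lie in $\mathcal O$ and ray terms lie in $\mathcal Q_\theta$. Fix $q$ and $v$.

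*Step 4: Continuation near the ray.* Let $H>0$, and let $K>0$ exceed every $\nu$ in (4). Define $\mathcal D$ by the conditions
$$\xi>\xi_0,\quad\operatorname{Re}u\ge0,\quad|\eta|<H,\quad|\operatorname{Im}u|<\pi,\quad\big|\operatorname{Im}u-\eta\min(\operatorname{Re}u/\xi,\,K)\big|<\beta.$$
For large $\xi_0$, all points of $\mathcal D$ are safe. Indeed, $|z|\ge R$. If $|z-(q'-q)|<R$ for some $q'\ne q$, then (4) gives
$$\operatorname{Re}u=\nu\xi+O(1),\qquad\operatorname{Im}u-\nu\eta\equiv\arg\alpha-\theta+o(1)\pmod{2\pi}.$$
This contradicts the last condition defining $\mathcal D$.

Scaling $(\operatorname{Im}u,\eta)$ to zero retracts $\mathcal D$ onto its convex set of real points. So $\mathcal D$ is simply connected, and every section along the ray extends to $\mathcal D$ and satisfies (5) there.

For small $|\eta|$, the domain contains the whole ray $u\in[0,\infty)$. Hence the ray term
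$$\Lambda(\zeta)=\int_0^\infty e^{-z}\,v\,z\,du$$
is holomorphic on a thin half-strip $\{\xi>\xi_0,\ |\eta|<\tau\}$.

*Step 5: Arc terms and condition (Q1).* For small $r_0>0$, the convex region
$$\operatorname{Re}u\ge0,\qquad|w|<r_z:=r_0|z|^{-2}$$
in the coordinates $(u,\zeta)$ consists of safe points, because $|q'-q|\ge c/|w|$. The shift $\mathsf T:\zeta\mapsto\zeta+2\pi iN$ acts on the finite-dimensional space of sections of $\mathcal V$ over this region. By Fact 2(c), we may replace $N$ by a multiple so that $\mathsf T$ is unipotent.

Put $\mathsf N=(2\pi iN)^{-1}\log\mathsf T$, which is nilpotent, and define
$$v_j=\frac1{j!}\sum_{l\ge0}\frac{(-\zeta)^l}{l!}\,\mathsf N^{l+j}v.$$
Then $v=\sum_j\zeta^jv_j$, and all these sums are finite. Each $v_j$ is invariant under the shift, so it is single-valued in $w$.

Let $z$ lie on the ray or on the given arc. Apply (5) to the sections $\mathsf N^lv$ with $0\le\eta\le2\pi N$. For a large integer $a$, the function $\tilde g_j(z,w)=w^av_j$ is bounded by $|z|^C$ on $0<|w|<r_z$. It therefore extends holomorphically to $w=0$. Integrating over an arc shows that arc terms lie in $\mathcal O$.

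Now let $z$ lie on the ray. By Step 4, applied to the sections $\mathsf N^lv$, the function $\tilde g_j(z,\cdot)$ also extends to a thin sector that does not depend on $z$. After enlarging $a$ and $C$, it is bounded by $|z|^C$ there too. Its Taylor coefficients satisfy $|\tilde g_{j,m}(z)|\le|z|^Cr_z^{-m}$. Throughout the sector,
$$\Big|\tilde g_j(z,w)-\sum_{m<M}\tilde g_{j,m}(z)w^m\Big|\le(M+1)\,|z|^C\,(|w|/r_z)^M.$$
For $|w|<r_z$, this follows from the maximum principle applied to the remainder divided by $w^M$. For $|w|\ge r_z$, it follows by bounding each of the $M+1$ terms.

Multiply by $|e^{-z}|=e^{-|z|\cos\theta}$ and integrate along the ray. After enlarging $C$, the resulting bound is at most $C^{M+1}(M!)^C|w|^M$. Thus $g_j(w)=\int e^{-z}\tilde g_j(z,w)\,dz$ is Gevrey, and $\Lambda=w^{-a}\sum_j\zeta^jg_j(w)$ satisfies (Q1).

*Step 6: Condition (Q2).* Given $\kappa>0$, use Step 4 with $H=2\pi/\kappa$ and $K>2\kappa$. Choose
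$$\kappa/2<k_1<k<\kappa<k'<k_2<2\kappa\qquad\text{with}\qquad H(k_2-k_1)<\beta.$$
For $\rho>\xi_0$, $\xi>\rho$ and $k\eta\in J_\theta$, define
$$\lambda=k_1\zeta+(k_2-k_1)\rho,\qquad\Lambda_\rho(\zeta)=\int_0^\lambda e^{-z}\,v\,z\,du,$$
where the integral is along the straight segment.

Here $|\eta|<H$ and $k_1\xi\le\operatorname{Re}\lambda\le k_2\xi$. For $u=\sigma\lambda$ with $0\le\sigma\le1$, we have $\operatorname{Re}u/\xi<K$ and
$$|\operatorname{Im}u-\eta\operatorname{Re}u/\xi|\le H(k_2-k_1)<\beta,\qquad\operatorname{Im}u\in(k_1/k)J_\theta.$$
So the segment lies in $\mathcal D$, and $\Lambda_\rho$ is holomorphic.

Moreover, $\arg z=\theta+\operatorname{Im}u$ stays in a fixed compact subinterval of $(-\pi/2,\pi/2)$. Hence $\operatorname{Re}z\ge c|z|$ on the segment. The ratio $|\lambda|/\operatorname{Re}\lambda$ is bounded, so (5) gives
$$|\Lambda_\rho|\le Ce^{C\xi}\int_R^\infty e^{-cr}r^C\,dr\le e^{C'\xi}.$$

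Finally, let $|\eta|$ be small. The triangle with vertices $0,\lambda,\operatorname{Re}\lambda$ then lies in $\mathcal D$. So $\Lambda-\Lambda_\rho$ is the integral from $\lambda$ to $\operatorname{Re}\lambda$, followed by the integral along the real $u$-axis to infinity. On this path, $\operatorname{Re}z\ge c|z|$ and $|z|\ge e^{\operatorname{Re}\lambda}\ge e^{k_2\rho}$. Therefore
$$|\Lambda-\Lambda_\rho|\le e^{C\xi}\exp(-ce^{k_2\rho}).$$
Choose $1<b<k_2/k'$. For large $\rho$ and $\rho<\xi<b\rho$, the right-hand side is at most $\exp(-e^{k'\xi})$. This proves (Q2).

All three kinds of terms thus lie in $\mathcal Q_\theta$. Hence $\Lambda_q\in\mathcal Q_\theta$ for every $q$, and $\gamma_n(S_t)\in\mathcal E_\theta$. ∎
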